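# One Spare Coil Suffices for Memoryless Sensorless Control of Leakage-Free Magnetic Levitation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a controller needs to levitate an object when only the coil currents are measured. We consider systems with known parameters, $n$ degrees of freedom and $N$ coils, whose forces depend only on the fluxes. For local exponential stabilization of a nondegenerate equilibrium, the least order of a differentiable time-invariant controller is exactly $\max\{0,n+2-N\}$. Lipschitz controllers do better: they need no state if $N>n$, and at most one if $N=n$. For the levitated ball the least orders are two and one, respectively. For the four-coil radial bearing we also give an explicit memoryless law that tracks a prescribed reference exponentially and without collision, from any given compact set of states inside the air gap. This last result assumes unsaturated iron and unlimited voltage, and its bias flux and gains depend on the set and on the reference. No observer, probing signal or excitation condition is used.

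## 1 Introduction

Magnetic levitation (MagLev) by attraction is unstable, and it is normally stabilized by position feedback. Position sensors add cost and points of failure. This has motivated much work on sensorless, or self-sensing, operation, in which only electrical signals are measured. See [3] for an overview.

Existing designs fall broadly into two groups. Those in the first infer the inductance, and hence the gap, from switching ripple or an injected signal [4,5]. Those in the second run a model-based observer. Linear observers go back to Vischer and Bleuler [6], see also [7]. Bobtsov, Pyrkin, Ortega and Vedyakov [1] gave nonlinear observers for systems with one and two degrees of freedom (1-dof and 2-dof), which converge under excitation conditions. Later work includes a local closed-loop result under such conditions [2], an immersion into a state-affine system [8], and an algebraic observer that again requires excitation [9].

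The 2-dof controller of [1] has twelve estimator states and at least twelve filter states, and its authors report that complexity hampers their experiments. They pose the control problem with a controller state of unspecified dimension $n_\zeta$. We ask for the smallest possible $n_\zeta$. For local exponential stabilization of a nondegenerate equilibrium, the answer is as follows.

| System | Differentiable controller | Lipschitz controller |
|---|---|---|
| 1-dof, one coil | 2 | 1 |
| One axis, two coils | 1 | 0 |
| 2-dof, four coils | 0 | 0 |

Thus a constant matrix gain stabilizes the 2-dof system, although no such gain stabilizes either of its two decoupled axes. The reason is that a combination of fluxes that produces no force is an integrator, which the voltages can drive and the currents can read. It can therefore replace a controller state.

Two such states are necessary and sufficient for a differentiable law, whatever the number of axes. Once the problem is in this form, sufficiency is an instance of the compensator design of Brasch and Pearson [10]. Our main technical step is to show that one state suffices for a Lipschitz law. We use a first-order differentiator with a rippled time constant, whose lag damps an oscillation that an ordinary lag would amplify. The same construction gives collision-free tracking for the 2-dof system from any given compact set inside the gap, if the bias and gains are large enough.

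The idea of using nonlinearity to improve on the phase of a linear filter goes back at least to Clegg [12], who used resets. Natarajan and Weiss [13, Remark 4.6] observe that a discontinuous law can undercut the least order of a smooth regulator. Our laws are continuous and have no resets. We know of no earlier memoryless sensorless controller for these models, nor of an earlier determination of the least order for this class.

Section 2 gives the models. Section 3 treats the general case, and Sections 4 and 5 the 2-dof and 1-dof systems. Section 6 lists open questions. The analysis of the rippled differentiator is deferred to the Appendix.

## 2 Models and Problem Formulation

We consider the systems

$$
\dot\lambda=-RI+U,\qquad M\ddot q=f(\lambda),\qquad I=\nabla W(\lambda)-\nabla f(\lambda)\,q. \tag{1}
$$

Here $\lambda,I,U\in\mathbb R^N$ are the fluxes, currents and voltages, $q\in\mathbb R^n$ is the position and $R$ is the resistance. The net force $f$ includes gravity, and $\nabla f$ is its $N\times n$ transposed Jacobian. The magnetic and gravitational energies add up to $W(\lambda)-q^\top f(\lambda)$. We fix $(\lambda_*,q_*)$, with current $I_*$, and assume the following.

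- **(A1)** $W$ and $f$ are smooth, $M=M^\top>0$, and the model is known.
- **(A2)** $f(\lambda_*)=0$, and $B:=\nabla f(\lambda_*)$ has rank $n$.
- **(A3)** The symmetric matrix $A:=\partial I/\partial\lambda$, evaluated at $(\lambda_*,q_*)$, is positive definite.

The 2-dof system of [1] is the case $N=4$, $q=\operatorname{col}(Y,X)$, with

$$
\begin{aligned}
m\ddot Y&=\frac{\lambda_1^2-\lambda_2^2}{2k}-mg, & kI_1&=(c-Y)\lambda_1, & kI_2&=(c+Y)\lambda_2,\\
m\ddot X&=\frac{\lambda_3^2-\lambda_4^2}{2k}, & kI_3&=(c-X)\lambda_3, & kI_4&=(c+X)\lambda_4,
\end{aligned}\tag{2}
$$

where $m,k,c,g>0$. The assumptions hold at every equilibrium with $|Y_*|,|X_*|<c$ and nonzero horizontal fluxes. The 1-dof system, or levitated ball, is

$$
\dot\lambda=-Ri+u,\qquad m\ddot Y=\frac{\lambda^2}{2k}-mg,\qquad ki=(c-Y)\lambda. \tag{3}
$$

It satisfies the assumptions at $\lambda_*=\sqrt{2kmg}$ and any $Y_*<c$.

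As in [1], a sensorless controller is a system

$$
\dot\zeta=F(\zeta,I),\qquad U=H(\zeta,I),\qquad \zeta\in\mathbb R^{n_\zeta}. \tag{4}
$$

It is *memoryless* if $n_\zeta=0$. It is *stabilizing* if, for some $\zeta_*$, the point $(\lambda,q,\dot q,\zeta)=(\lambda_*,q_*,0,\zeta_*)$ is a locally exponentially stable equilibrium.

**Problem.** Find the least order $n_{\rm Lip}$ of a stabilizing controller with $F,H$ locally Lipschitz. Find the least order $n_{\rm diff}$ when $F,H$ must also be differentiable at $(\zeta_*,I_*)$.

**Remark 1.** The structural restriction in (1) is that the force depends only on the fluxes, which is what we mean by leakage-free. The model allows coupling between axes and, through $W$, saturation of the iron. It excludes mechanical springs and friction.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathcal I$ is an identity matrix and $C$ is a positive constant that may change from line to line. Differential inequalities hold almost everywhere.

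## 3 The Least Order of a Sensorless Controller

The analysis has four parts:

1. a normal form in which spare fluxes and controller states are interchangeable;
2. the computation of $n_{\rm diff}$;
3. the construction of Lipschitz controllers with one state less;
4. necessary properties of memoryless laws.

### 3.1 Spare fluxes as controller states

Define

$$r:=N-n+n_\zeta .$$

**Proposition 1.** *Assume (A1)–(A3). After invertible affine changes of the state and of the measurement $(I,\zeta)$, the system (1), (4) reads*

$$
\ddot\xi=\Omega^2\alpha+O_2,\qquad
\begin{bmatrix}\dot\alpha\\ \dot\eta\end{bmatrix}=\bar u,\qquad
y=\begin{bmatrix}y_\alpha\\ y_\eta\end{bmatrix}=\begin{bmatrix}\alpha-\xi\\ \eta\end{bmatrix}+O_2 . \tag{5}
$$

*Here $\xi,\alpha\in\mathbb R^n$, $\eta\in\mathbb R^r$, $\Omega=\operatorname{diag}(\omega_j)>0$, and $O_2$ denotes terms of at least second order in $(\xi,\alpha,\eta)$. The controllers (4) that preserve the equilibrium correspond one-to-one to the static laws $\bar u=\Phi(y)$ with $\Phi(0)=0$. This correspondence preserves the properties of being affine, Lipschitz, or differentiable at the equilibrium.*

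**Proof.** Take a singular value decomposition

$$A^{-1/2}BM^{-1/2}=T_1\operatorname{col}(\Omega,0)\,T_2^\top .$$

With tildes denoting deviations from the equilibrium, set

$$
\xi=\Omega T_2^\top M^{1/2}\tilde q,\qquad
\begin{bmatrix}\alpha\\ \eta\end{bmatrix}=\begin{bmatrix}T_1^\top A^{1/2}\tilde\lambda\\ \tilde\zeta\end{bmatrix},\qquad
y=\begin{bmatrix}T_1^\top A^{-1/2}\tilde I\\ \tilde\zeta\end{bmatrix},
$$

where $\alpha$ consists of the first $n$ entries. Then (5) follows from $\tilde I=A\tilde\lambda-B\tilde q+O_2$ and $M\ddot q=B^\top\tilde\lambda+O_2$. The correspondence is $\Phi=\operatorname{col}\big(T_1^\top A^{1/2}(H-RI),F\big)$. ∎

### 3.2 Differentiable controllers

**Proposition 2.** *Under (A1)–(A3),*

$$n_{\rm diff}=\max\{0,\,n+2-N\}.$$

*If $r\ge2$, an affine controller can assign any real monic characteristic polynomial of degree $3n+r$ to the linearized closed loop.*

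**Proof.** *Necessity.* Let $\Phi(y)=-Ky+o(|y|)$ be stabilizing. The solution starting at $\epsilon x_0$, divided by $\epsilon$, converges on bounded intervals as $\epsilon\to0$ to the solution of the linearization starting at $x_0$. The linearization inherits the exponential bound, so its characteristic polynomial $p(s)=\sum p_js^j$ is Hurwitz. In particular, $p_0,p_2>0$.

In the linearization put $\xi=\Omega^2\chi$. Then $\alpha=\ddot\chi$ and $y_\alpha=\ddot\chi-\Omega^2\chi$, so

$$
p(s)=\det\Big[\operatorname{diag}(s^3\mathcal I_n,\,s\mathcal I_r)+K\operatorname{diag}(s^2\mathcal I_n-\Omega^2,\,\mathcal I_r)\Big].
$$

Modulo $s^3$, this equals

$$\det\big[\operatorname{diag}(0,s\mathcal I_r)+K\big]\prod_{j=1}^n(s^2-\omega_j^2).$$

If $r\le1$, the first factor has degree at most one. Hence $p_2=-p_0\sum_j\omega_j^{-2}$, a contradiction.

*Sufficiency.* Let $r\ge2$ and let $p$ be monic of degree $3n+r$. We can write

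$$
p(s)=\sum_{j=0}^nQ_j(s)\,s^{3j}\prod_{l>j}(s^2-\omega_l^2), \tag{6}
$$

with $\deg Q_j\le2$ for $j<n$. Indeed, the products do not vanish at $s=0$, so we choose $Q_0$ to match $p$ modulo $s^3$, then $Q_1$ to match it modulo $s^6$, and so on. The terms with $j<n$ have degree at most $3n+1$. Therefore $Q_n$ is monic of degree $r$.

Consider the compensator

$$
\bar u_j=y_{j+1}\quad(j<n),\qquad \bar u_n=-\sum_{j=1}^n\frac{Q_{j-1}(s)}{Q_n(s)}\,y_j .
$$

Its last row is proper and has a realization in observer canonical form with $r$ states. Taking $\eta$ as these states gives a static linear law for (5). The transfer function from $\bar u_j$ to $y_j$, $j\le n$, is $g_j=(s^2-\omega_j^2)/s^3$. The closed-loop characteristic polynomial is therefore

$$s^{3n}Q_n\Big(1+\sum_{j=1}^n\frac{Q_{j-1}}{Q_n}\,g_jg_{j+1}\cdots g_n\Big),$$

which is (6). A Hurwitz choice of $p$ completes the proof. ∎

**Remark 2.** Counting gains gives the wrong answer here. A generic linear plant admits static pole placement when the product of its numbers of inputs and outputs exceeds its order [11]. For $N=n=4$ there are sixteen gains and twelve states, yet no static gain is stabilizing.

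### 3.3 Lipschitz controllers

Define

$$
\phi(w):=w\Big[1+\tfrac12\sin(16\ln|w|)\Big],\qquad
\theta(w):=1-\tfrac12\cos(16\ln|w|),
$$

with $\phi(0)=0$ and $\theta(0)=1$. For $\mu>0$, let $w(e)$ be the inverse of the increasing function $w\mapsto\mu\int_0^w\theta$. Both $\phi$ and $w(\cdot)$ are globally Lipschitz. Our building block is the system

$$
\dot E=\mathcal G(E):=\operatorname{col}\big(v-w(e),\ a,\ -\phi(w(e))\big),\qquad E=\operatorname{col}(e,v,a). \tag{7}
$$

Equivalently, $\ddot v=-\phi(w)$ and $\mu\theta(w)\dot w=v-w$. This is an undamped oscillator whose restoring force acts through a lag. It would be unstable if $\phi(w)=w$ and $\theta=1$. The ripples make the lag longest where $\phi$ decreases, and this reverses the mean flow of energy.

Write $\|E\|:=|\operatorname{col}(w(e),v,a)|$. This is not a norm, but it is Lipschitz and comparable with $|E|$. For $\delta>0$, let $\mathcal G_\delta$ be $\mathcal G$ with $\phi$ replaced by the cut-off function

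$$\phi_\delta(w):=\phi(w)\,\min\big\{1,\max\{0,\,2-|w|/\delta\}\big\}.$$

**Lemma 1.** *There are absolute constants $C_0\ge1$ and $\gamma_0>0$ such that the following hold for all sufficiently small $\mu$.*

*(i) Every solution of (7) satisfies $\|E(t)\|\le C_0\exp(-2\gamma_0\mu t)\|E(0)\|$.*

*(ii) For every $\delta>0$, a solution of $\dot E=\mathcal G_\delta(E)$ with $v(0)=a(0)=0$ and $|w(e(0))|\le3\delta$ satisfies $|v|,|a|\le\delta/16$ on $[0,\sqrt\mu]$, and $C_0\|E(\sqrt\mu)\|\le\delta/8$.*

The proof is in the Appendix. From now on we fix such a $\mu\le1/3$ and put $\gamma:=\gamma_0\mu$.

We use the classical converse Lyapunov function [14]

$$V(E_0):=\sup_{t\ge0}\exp(\gamma t)\|E(t)\|,$$

where $E(t)$ solves (7) from $E_0$. By (i), the supremum may be restricted to a fixed bounded interval, so $V$ is globally Lipschitz. Also $V(E(t))\le\exp(-\gamma t)V(E_0)$. It follows that

$$
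\|E\|\le V\le C_0\|E\|,\qquad \dot V\le-\gamma V+C|\Delta|\quad\text{along }\dot E=\mathcal G(E)+\Delta . \tag{8}
$$

The same construction, with the Euclidean norm, applies to any globally Lipschitz system that is globally exponentially stable (GES).

**Lemma 2.** *For every $n\ge0$ there is a globally Lipschitz map $\Psi$, with $\Psi(0)=0$, such that*

$$
\operatorname{col}(\xi^{(3)},\dot\eta)=\Psi(\xi,\eta),\qquad \xi\in\mathbb R^n,\ \eta\in\mathbb R, \tag{9}
$$

*is GES.*

**Proof.** For $n=0$ take $\Psi=-\eta$. Suppose a map has been found for $n-1$. Call its last component $h$ and its closed loop $\dot Z=\mathcal F(Z)$. We make the position $\xi_n$ play the role of the old variable $\eta$.

Keep the laws of the first $n-1$ axes, with $\xi_n$ in place of $\eta$. For a gain $\kappa>0$, set

$$
e=\kappa(\xi_n-\eta),\qquad \xi_n^{(3)}=-\kappa^2\phi(w(e)),\qquad \dot\eta=h(\xi)+w(e). \tag{10}
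$$

Let $Z$ collect the states of the first $n-1$ axes and $\xi_n$. Put $v=\dot\xi_n-h(\xi)$ and $a=\ddot\xi_n/\kappa$. Then $(Z,E)$ are global bi-Lipschitz coordinates, in which

$$
\dot Z=\mathcal F(Z)+\operatorname{col}(0,v),\qquad
\dot E=\kappa\mathcal G(E)-\operatorname{col}\Big(0,\tfrac{d}{dt}h(\xi),0\Big).
$$

Moreover, $|\frac{d}{dt}h(\xi)|\le C(|Z|+|v|)$, with $C$ independent of $\kappa$. If $V_1$ is the converse Lyapunov function of $\mathcal F$, we get

$$
\dot V_1\le-\gamma_1V_1+C_1V,\qquad \dot V\le-\kappa\gamma V+C_2(V_1+V),
$$

with positive constants independent of $\kappa$. For large $\kappa$, the function $V_1+\gamma_1V/(2C_2)$ decays exponentially. ∎

**Proposition 3.** *Under (A1)–(A3), a globally Lipschitz stabilizing controller exists whenever $r\ge1$. Hence $n_{\rm Lip}=0$ if $N>n$, and $n_{\rm Lip}\le1$ if $N=n$.*

**Proof.** Take $\Psi$ from Lemma 2. If $r>1$, append the equations $\dot\eta_j=-\eta_j$, $j\ge2$, to (9). For $\rho>0$, apply to (5) the law

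$$
\bar u=\operatorname{diag}(\rho^3\Omega^{-2},\,\rho\,\mathcal I_r)\,\Psi(-y_\alpha,y_\eta). \tag{11}
$$

Use the time $\rho t$ and the state $x=\operatorname{col}(\xi,\ \dot\xi/\rho,\ \Omega^2\alpha/\rho^2,\ \eta)$. Since $-y_\alpha=\xi-\alpha+O_2$, the closed loop is (9) with an additive perturbation bounded by $C\rho^2|x|+C_\rho|x|^2$ near the origin. Here $C$ is independent of $\rho$. Fix $\rho$ small, and then restrict $x$ to a small neighbourhood of the origin. There the converse Lyapunov function of (9) decays exponentially. ∎

### 3.4 Necessary properties of a memoryless law

A memoryless law describes a resistive network, with constant sources, connected to the coils. The next result shows that this network must be both active and non-reciprocal.

**Proposition 4.** *Assume (A1)–(A3). Let $U=H(I)$ be continuous, put $\Gamma(I):=RI-H(I)$, and suppose $\Gamma(I_*)=0$. The equilibrium is not asymptotically stable if, near $I_*$, either*

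*(a) $(I-I_*)^\top\Gamma(I)\ge0$, or*

*(b) $\Gamma=\nabla J$ for some $C^1$ function $J$.*

**Proof.** It suffices to find a continuous function $P$ that is nonincreasing along solutions near the equilibrium and is below its equilibrium value at arbitrarily close points.

In case (a), take the shifted energy

$$P=W(\lambda)-q^\top f(\lambda)+\tfrac12\dot q^\top M\dot q-I_*^\top\lambda .$$

Then $\dot P=-(I-I_*)^\top\Gamma\le0$. The equilibrium is a critical point of $P$, and the Hessian in $(\lambda,q)$ is the indefinite matrix $\begin{bmatrix}A&-B\\-B^\top&0\end{bmatrix}$.

In case (b), take $P=J(I)-f(\lambda)^\top\dot q$, a mixed potential in the sense of Brayton and Moser [15]. From $\nabla J=-\dot\lambda$ and $\dot I=\frac{\partial I}{\partial\lambda}\dot\lambda-\nabla f\,\dot q$ we obtain, near the equilibrium,

$$\dot P=-\dot\lambda^\top\frac{\partial I}{\partial\lambda}\dot\lambda-f^\top M^{-1}f\le0 .$$

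The equation $I=I_*$ defines $\lambda$ locally as a function of $q$. Along this function, the Jacobian of $f$ at $q_*$ is $B^\top A^{-1}B>0$. So there are arbitrarily close points with $I=I_*$ and $f\ne0$. Choosing $\dot q=f$ there gives $P=J(I_*)-|f|^2<J(I_*)$. ∎

## 4 Memoryless Control of the 2-dof MagLev System

### 4.1 Affine controller

**Proposition 5.** *Consider an equilibrium of (2) with $|Y_*|,|X_*|<c$ and nonzero horizontal fluxes. The eight poles of its linearization can be assigned arbitrarily by a law $U=RI-K(I-I_*)$ with $K\in\mathbb R^{4\times4}$. In every stabilizing $K$, both blocks that couple the two axes are nonzero.*

**Proof.** The first claim is Proposition 2 with $r=2$. If $K$ is block triangular, the characteristic polynomial is the product of those of two single axes. Each axis has $r=1$, so neither factor is Hurwitz. ∎

**Remark 3.** For example, suppose $\omega_1=\omega_2=1$. In the coordinates (5), the polynomial $(s+1)^8$ is assigned by

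$$
\begin{aligned}
\bar u_1&=y_2, & \bar u_3&=y_4-8y_1+129y_2-128\bar u_2,\\
\bar u_2&=y_3-30y_1+120y_2, & \bar u_4&=-y_1+72y_2-127\bar u_2 .
\end{aligned}
$$

### 4.2 Collision-free tracking

A Lipschitz law can treat the axes separately, and it can do so on any compact set inside the gap. We state it for the vertical axis. The horizontal law is obtained by using $X$ and coils 3 and 4, and setting $g=0$.

Put $b=(\lambda_1+\lambda_2)/2$ and $d=(\lambda_1-\lambda_2)/2$. Then $\ddot Y=\frac{2}{km}bd-g$, and the measured signals are

$$S:=\tfrac k2(I_1+I_2)=cb-Yd,\qquad D:=\tfrac k2(I_2-I_1)=Yb-cd .$$

Given a reference $Y_*(t)$ and $\varepsilon>0$, define

$$
b_*=\varepsilon^{-3},\qquad d_*=\tfrac{km}{2}\varepsilon^3(\ddot Y_*+g),\qquad \rho=\varepsilon^{-2}\sqrt{\tfrac{2}{km}},\qquad \nu=\sqrt\varepsilon .
$$

The controller is

$$
\begin{aligned}
y_1&=\varepsilon^3(D-Y_*b_*+cd_*),\qquad y_2=\tfrac{\varepsilon^2}{c}(S-cb_*+Y_*d_*),\qquad \hat w=w(y_1-y_2),\\
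u_b&=\rho\varepsilon^{-2}(\hat w-\nu y_1),\qquad u_d=\dot d_*-\rho\varepsilon^{-1}\phi_\delta(\hat w),\\
u_1&=RI_1+u_b+u_d,\qquad u_2=RI_2+u_b-u_d .
\end{aligned}\tag{12}
$$

It has no state and is globally Lipschitz in the currents. It is time-invariant when the reference is constant.

**Proposition 6.** *Let $\mathcal K\subset\mathbb R^8$ be a compact set of states of (2) on which $|Y|,|X|<c$. Let $Y_*,X_*$ be $C^3$ references with bounded first and second derivatives, and with $\sup|Y_*|<c$ and $\sup|X_*|<c$. There exist $\delta,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, the law (12) applied to both axes ensures the following.*

*(i) Every solution starting in $\mathcal K$ at $t=0$ exists and satisfies $|Y(t)|,|X(t)|<c$ for all $t\ge0$.*

*(ii) The errors in position, speed and flux converge to zero exponentially, uniformly on $\mathcal K$, and the reference motion is locally exponentially stable.*

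**Proof.** It suffices to treat the vertical axis. Choose $c_0>0$ such that $|Y|\le c-c_0$ on $\mathcal K$ and $|Y_*|\le c-c_0$. Fix $\delta\le1$ with $\delta(1+1/\gamma)\le c_0/2$. Below, $\varepsilon$ is sufficiently small, and all constants are independent of $\varepsilon$ and of the initial state in $\mathcal K$.

Let primes denote derivatives in the time $\tau=\rho t$, and put

$$\xi=Y-Y_*,\qquad a=\varepsilon(d-d_*),\qquad \eta=\varepsilon^2(b-b_*).$$

Since $\dot b=u_b$ and $\dot d=u_d$, substitution gives the exact equations

$$
\begin{gathered}
\xi''=a+\varepsilon\eta(a+\varepsilon d_*),\qquad a'=-\phi_\delta(\hat w),\qquad \eta'=\hat w-\nu y_1,\\
y_1=\xi+\varepsilon Y\eta-c\varepsilon^2a,\qquad y_2=\eta-\tfrac{\varepsilon}{c}(Ya+\varepsilon d_*\xi).
\end{gathered}\tag{13}
$$

Define $e=\xi-\eta$, $v=\xi'+\nu\xi$ and $E=\operatorname{col}(e,v,a)$. Initially, $\xi'=O(\varepsilon^2)$, $a=O(\varepsilon)$ and $e=\varepsilon^{-1}+O(1)$.

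Let $\tau^*\le\infty$ be the first time at which $|Y|=c$ or $|a|=1$. All estimates below are made for $\tau<\tau^*$. There $|\xi|\le2c$, and (13) gives

$$|\hat w-w(e)|\le C\varepsilon(|E|+|\xi|). \tag{14}$$

Using $\varepsilon=\nu^2$, we obtain

$$
\xi'=-\nu\xi+v,\qquad E'=\mathcal G_\delta(E)+\Delta,\qquad |\Delta|\le C\nu|E|+C\nu^2|\xi|. \tag{15}
$$

In particular, no solution escapes to infinity before $\tau^*$.

*Step 1: the bias builds up.* Let $[0,\tau_1]$ be the largest initial interval on which

$$\tau\le\varepsilon^{-1/4},\qquad |\hat w|\ge2\delta,\qquad |e|\le2/\varepsilon .$$

On it $a$ is constant and $\varepsilon\eta$ is bounded. Hence $|\xi''|\le C\varepsilon$, $|\xi'|\le C\varepsilon^{3/4}$ and $|v|\le C\nu$. Since $e\,w(e)\ge2e^2/(3\mu)\ge2e^2$, (15) yields $|e|'\le-|e|+C\nu$. Therefore

$$|e(\tau)|\le|e(0)|\exp(-\tau)+C\nu .$$

Thus $|e|$ does not reach $2/\varepsilon$. Nor can $\tau_1=\varepsilon^{-1/4}$, because (14) would then give $|\hat w(\tau_1)|\le C\nu<2\delta$. So $|\hat w(\tau_1)|=2\delta$. Using (14) again, at time $\tau_1$ we have

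$$|w(e)|\le3\delta,\qquad |v|+|a|\le C\nu .$$

*Step 2: the cut-off is crossed.* Put $\tau_2=\tau_1+\sqrt\mu$. By Gronwall's inequality, on $[\tau_1,\tau_2]$ the solution stays within $C\nu$ of the solution of $E'=\mathcal G_\delta(E)$ starting at $(e(\tau_1),0,0)$. Lemma 1(ii) and (8) give $|v|,|a|\le\delta/8$ on this interval, and $V(E(\tau_2))\le\delta/4$.

*Step 3: the cut-off stays inactive.* While $V\le\delta/2$ we have $\mathcal G_\delta(E)=\mathcal G(E)$. Then (8) and (15) give

$$
V'\le-\tfrac\gamma2V+C\nu^2|\xi|,\qquad |\xi|'\le-\nu|\xi|+V. \tag{16}
$$

Consequently, for $\tau\ge\tau_2$,

$$|v|,|a|\le V\le\tfrac\delta4\exp\big(-\tfrac\gamma2(\tau-\tau_2)\big)+C\nu^2<\tfrac\delta2 .$$

*Step 4: there is no collision.* Put $\vartheta=\exp(-\nu\tau)$. Integrating the first equation of (15) with the bounds on $v$ from Steps 1–3, we get

$$
|\xi-\vartheta\xi(0)|\le C\nu\varepsilon^{-1/4}+\delta+\frac{\delta}{2\gamma}+C\nu\le\frac{c_0}2+C\varepsilon^{1/4}.
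$$

On the other hand,

$$
Y_*(t)+\vartheta\xi(0)=\vartheta Y(0)+(1-\vartheta)Y_*(t)+\vartheta\,[Y_*(t)-Y_*(0)].
$$

The first two terms form a convex combination of modulus at most $c-c_0$. The last is bounded by $\sup|\dot Y_*|/(\nu\rho)\le C\varepsilon^{3/2}$. Hence $|Y|\le c-c_0/4$. Since also $|a|\le1/2$, we conclude that $\tau^*=\infty$, which proves (i).

Finally, (16) shows that $V+\frac\gamma4|\xi|$ decays exponentially after $\tau_2\le\varepsilon^{-1/4}+1$. The same inequalities hold for every solution starting close to the reference motion. This proves (ii). ∎

**Remark 4.** The set $\mathcal K$ may contain demagnetized states, and states close to the stator that move towards it at high speed. The proposition meets the tracking objective posed in [1] with zero asymptotic error, and the reference need not be slow. It also enforces the gap constraint, which is left out of the analysis there. The price is a large bias $b_*$ and large voltages. The cut-off plays the role that saturation plays against peaking in high-gain observers [16].

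## 5 First-Order Control of the 1-dof MagLev System

The ball has no spare flux, so the controller must supply all the memory.

**Proposition 7.** *Consider (3) with a constant $Y_*<c$. No continuous memoryless law $u=H(i)$ makes the equilibrium asymptotically stable. Moreover, $n_{\rm diff}=2$ and $n_{\rm Lip}=1$. For $\kappa$ sufficiently large, and then $\rho$ sufficiently small, a stabilizing first-order controller is*

$$
\begin{gathered}
\hat\xi=c-Y_*-\frac{ki}{\lambda_*},\qquad \hat w=w\big(\kappa(\hat\xi-\zeta)\big),\\
\dot\zeta=\rho(\hat w-\hat\xi),\qquad u=Ri-\frac{\lambda_*}{2g}\rho^3\kappa^2\phi(\hat w).
\end{gathered}\tag{17}
$$

**Proof.** Every continuous function of one variable is a gradient, so Proposition 4(b) excludes order zero. Proposition 2 gives $n_{\rm diff}=2$. The variables

$$\xi=Y-Y_*,\qquad \alpha=(c-Y_*)\frac{\lambda-\lambda_*}{\lambda_*},\qquad \eta=\zeta,\qquad y_\alpha=-\hat\xi$$

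put the system in the form (5), with $\omega_1^2=2g/(c-Y_*)$. In these variables (17) is the law (11), with $\Psi$ given by (10) and $h(\xi)=-\xi$. The proof of Proposition 3 shows that it is stabilizing. ∎

## 6 Concluding Remarks and Future Research

For the systems (1), each spare coil replaces one controller state. Local exponential stabilization by a differentiable law needs two such states in total, and a Lipschitz law needs at most one. These numbers do not grow with the number of axes.

The results concern what is possible for the model, and we report no simulations or experiments. The following questions remain open.

- For $N=n\ge2$ we have shown only that $n_{\rm Lip}\in\{0,1\}$. This is the one case left undecided.
- The proofs use widely separated gains and give no useful robustness margins. Linear self-sensing designs are known to be sensitive [17], and the trade-off between order and margin should be quantified.
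- Proposition 6 chooses the bias after the set $\mathcal K$. The largest set that a memoryless law can capture with a prescribed bias and bounded voltage is unknown.
- Leakage makes the force depend on position at fixed flux. The identity behind the lower bound in Proposition 2 then changes, and the least order may change too.

## Appendix A. Proof of Lemma 1

In this appendix all constants are absolute, $\mu$ is sufficiently small, and primes denote derivatives with respect to the argument. We write $w$ for $w(e(t))$.

**The ripples.** With $\psi=16\ln|w|$, we have $\phi'=1+\frac12\sin\psi+8\cos\psi$. Hence, for $w\ne0$,

$$\tfrac12\le\phi(w)/w\le\tfrac32,\qquad |\phi'|\le10,\qquad |\phi''(w)|\le136/|w| .$$

Define $G(w):=\int_0^w\theta\phi'$. Expanding the product gives

$$\theta\phi'=-1+\tfrac12\sin\psi+\tfrac{15}2\cos\psi-\tfrac18\sin2\psi-2\cos2\psi .$$

For $j=1,2$, the integrals of $\sin j\psi$ and $\cos j\psi$ from $0$ to $w$ have modulus at most $|w|/\sqrt{1+256j^2}\le|w|/(16j)$. Therefore $|G(w)+w|\le\frac58|w|$, and

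$$|G(w)|\le2|w|,\qquad G(w)\phi(w)\le-\tfrac3{16}w^2. \tag{18}$$

**An invariant cone.** Put

$$\sigma:=v-w,\qquad \varrho:=\Big(a^2+2\int_0^v\phi\Big)^{1/2}.$$

Then $a^2+\frac12v^2\le\varrho^2\le a^2+\frac32v^2$, so $\varrho+|\sigma|$ is comparable with $\|E\|$, uniformly in $\mu$.

Where $w\ne0$ we have $\mu\theta(w)\dot w=\sigma$. At almost every time with $w=0$, the derivatives of $w$, $e$ and $G(w)$ vanish, and so does $\sigma=\dot e$. With the convention $\phi'(0)=1$, the formulas below thus hold almost everywhere.

From $\varrho\dot\varrho=a[\phi(v)-\phi(w)]$ and $\dot\sigma=a-\sigma/(\mu\theta)$ we get

$$
|\dot\varrho|\le10|\sigma|,\qquad \frac{d}{dt}|\sigma|\le|a|-\frac{2}{3\mu}|\sigma|. \tag{19}
$$

Outside the cone $\mathcal C:=\{|\sigma|\le3\mu\varrho\}$, it follows that $\frac d{dt}|\sigma|\le-|\sigma|/(3\mu)$ and that $|\sigma|-3\mu\varrho$ decreases. Hence $\mathcal C$ is forward invariant. Until a solution enters it,

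$$
|\sigma(t)|\le|\sigma(0)|\exp\Big(-\frac t{3\mu}\Big),\qquad
\varrho(t)\le\min\Big\{\varrho(0)+30\mu|\sigma(0)|,\ \frac{|\sigma(t)|}{3\mu}\Big\}.
$$

Use the first bound on $\varrho$ for $t\le1$ and the second for $t\ge1$. This gives

$$\|E(t)\|\le C\exp(-t)\|E(0)\|\quad\text{until the solution enters }\mathcal C. \tag{20}$$

**Time spent near $v=0$.** Consider a nonzero solution in $\mathcal C$ on an interval $\mathcal T$ of length $1/4$. Let $\varrho_0$ be the value of $\varrho$ at the left end. By (19), on $\mathcal T$,

$$
\varrho=(1+O(\mu))\varrho_0,\qquad |\sigma|\le4\mu\varrho_0,\qquad |\dot a|\le\tfrac32(\sqrt2\varrho+|\sigma|)\le2.2\varrho_0 .
$$

If $|v|<\varrho_0/4$ at some time in $\mathcal T$, then $|a|\ge0.9\varrho_0$ at that time. In that case $|\dot v|=|a|\ge\varrho_0/3$ throughout $\mathcal T$. In all cases, therefore,

$$
\operatorname{meas}\{t\in\mathcal T:\ |v|<\beta\varrho_0\}\le6\beta,\qquad 0<\beta\le\tfrac14 . \tag{21}
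$$

Taking $\beta=1/48$ shows that $|w|\ge\varrho_0/50$ on a set of measure at least $1/8$. So, for an absolute $c_1>0$,

$$\int_{\mathcal T}w^2\,dt\ge c_1\varrho_0^2 . \tag{22}$$

**Decay in the cone.** Define

$$L:=\tfrac12\varrho^2-\mu G(w)a .$$

In $\mathcal C$ we have $L=\frac12(1+O(\mu))\varrho^2$. Since $\mu\frac d{dt}G(w)=\phi'(w)\sigma$,

$$
\dot L=\mu G(w)\phi(w)+a\mathcal R,\qquad \mathcal R:=\phi(v)-\phi(w)-\phi'(w)\sigma .
$$

Everywhere on $\mathcal T$ we have $|\mathcal R|\le20|\sigma|\le80\mu\varrho_0$. Where $|v|\ge\sqrt\mu\,\varrho_0$, we have $|\sigma|\le|v|/2$, and Taylor's formula gives

$$|\mathcal R|\le C\sigma^2/|v|\le C\mu^{3/2}\varrho_0 .$$

By (21), the remaining times have measure at most $6\sqrt\mu$. Hence $\int_{\mathcal T}|a\mathcal R|\,dt\le C\mu^{3/2}\varrho_0^2$. Together with (18) and (22), this yields

$$\int_{\mathcal T}\dot L\,dt\le\Big(-\tfrac3{16}c_1\mu+C\mu^{3/2}\Big)\varrho_0^2 .$$

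So $L$ is multiplied by at most $1-c_2\mu$ over each interval of length $1/4$, for an absolute $c_2>0$. Within each such interval $\varrho$ changes by a factor $1+O(\mu)$. Combining this with (20) proves (i).

**The cut-off system.** Since $|\phi_\delta|\le3\delta$, the solution in (ii) satisfies $|a|,|v|\le3\delta\sqrt\mu$ on $[0,\sqrt\mu]$. The second inequality in (19) still holds, so

$$
|\sigma(\sqrt\mu)|\le3\delta\exp\Big(-\frac{2}{3\sqrt\mu}\Big)+\tfrac92\delta\mu^{3/2}\le\delta\sqrt\mu .
$$

Thus $\|E(\sqrt\mu)\|\le6\delta\sqrt\mu$. Because $C_0$ is independent of $\mu$, we may require $6C_0\sqrt\mu\le1/8$. This proves (ii). ∎
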